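# The strict core of a balanced exchange market can be exponentially sensitive to capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced exchange, agents trade without money along the cycles of a capacitated directed graph and compare outcomes lexicographically. We ask how far the outcome must move when one capacity changes by one unit. If only Pareto optimality is required, one unit per transaction suffices. If the outcome must lie in the strict core, the worst-case answer for $n$ agents is $2^{\Theta(n)}$, whether goods are divisible or not. For divisible goods, neither large nor finely tuned numbers are needed. We construct markets with capacities at most 64 in which, as one capacity grows, every continuous selection from the strict core moves one agent between her full capacity and nothing $2^{\Omega(n)}$ times. We also show that the worst-case sensitivity of Top Trading Cycles is $2^n$ up to a polynomial factor when capacities are on arcs, and exactly the Fibonacci number $F_{n-1}$ when they are on agents.

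## 1 Background and Contribution

Time banks, shift exchanges and debt-relief schemes are markets without money in which everyone receives as much as she gives. Eirinakis, Mourtos and Samaris [5] model such a market as a directed graph. Each arc has a real capacity, and each agent ranks the agents from whom she may receive goods. They find a Pareto optimal *balanced exchange* with a variant of Top Trading Cycles (TTC).

In these applications, capacities are data that get rounded and corrected: an outstanding debt, say, or the hours that someone can spare. This raises a question with little content in the unit-capacity housing market of Shapley and Scarf [13]. *If one capacity changes by one unit, by how much must some transaction change?* We call the largest such ratio the *sensitivity* of a rule. Since exchanges are circulations, one might expect the extra unit to travel around a single cycle. We show that this can be arranged if only Pareto optimality is required. It fails by an exponential factor if, in addition, no group may be able to gain by trading on its own, that is, if the outcome must lie in the strict core.

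Earlier work on these markets concerns efficiency and incentives. In the housing market, the TTC outcome is the only member of the strict core [12]. Biró, Klijn and Pápai [2] study TTC with capacities on agents, Fujita et al. [6] give a core-selecting extension to several indivisible goods per agent, and multi-object TTC is characterised in [1, 4]. Leshno and Lo [9] obtain comparative statics for TTC in school choice.

The closest work to ours is by Kumabe and Yoshida [8], who study Lipschitz allocations in optimisation games with transferable utility. They observe that a core selection for assignment games must have Lipschitz constant $\Omega(n)$ in the $\ell_1$ norm, because linearly many payoffs can each move by one unit. In our markets, a *single* quantity moves by exponentially many units. We know of no earlier sensitivity bounds for TTC or the core in balanced exchange.

Our contribution is summarised by the following worst-case sensitivities over markets with $n\ge 13$ agents.

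| Rule | Arc capacities | Agent capacities |
|---|---|---|
| A serial Pareto optimal rule | at most $1$ | at most $1$ |
| Any selection from the strict core | at least $2^{\lfloor (n-2)/10\rfloor}$ | at least $2^{\lfloor (n-1)/5\rfloor}$ |
| TTC, which is such a selection | between $2^n/(256n^2)$ and $2^{n-2}+1$ | exactly $F_{n-1}$ |

The first row, proved in Section 3, is a benchmark that follows from the ripple argument of Granot and Veinott [7]. The last row is proved in Section 4. Its Fibonacci upper bound reflects a classical bound for Hessenberg 0–1 determinants [3], and we exhibit a market that attains it.

The middle row, proved in Section 5, is our main result. We build two instances that differ by one unit of one capacity, and whose cores are single points exponentially far apart. With agent capacities, the graph is planar and all lists have length at most three and follow one common ranking. Section 6 shows that, for divisible goods, continuous core selections must oscillate exponentially often even when capacities are bounded and perturbed. It uses the familiar device of iterating a tent map (see, e.g., [14]). Notation is fixed in Section 2, and Section 7 gives consequences and open questions.

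## 2 Definitions and Notation

A *market* is a directed graph $D=(V,A)$ on $n$ agents, without loops or parallel arcs, in which each agent $v$ has a strict list $P(v)$ of the agents $u$ with $(v,u)\in A$. Given *arc capacities* $c\in\mathbb R^A_{\ge0}$, an *exchange* is a circulation $f$ with $0\le f\le c$. Here $f(v,u)$ is the amount that $v$ receives from $u$. In [5] an exchange is a weighted set of cycles, but preferences depend only on these arc totals.

The *bundle* of $v$ is the vector of the amounts $f(v,u)$ in the order of $P(v)$. We write $h\ge_v f$ if her bundle in $h$ is lexicographically at least her bundle in $f$. This is the preference relation of [5]. We write $h\succeq_v f$ if every prefix sum of her bundle is at least as large in $h$ as in $f$ (stochastic dominance). Clearly $h\succeq_v f$ implies $h\ge_v f$.

**Definition 1.** A group $S\subseteq V$ *blocks* $f$ if some exchange $h$, using only arcs inside $S$, satisfies $h\ge_v f$ for all $v\in S$ and changes the bundle of some $v\in S$. The *strict core*, or simply the *core*, is the set of unblocked exchanges. Replacing $\ge_v$ by $\succeq_v$ defines *sd-blocking* and the *sd-core*.

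An exchange is Pareto optimal exactly when $V$ does not block it. The sd-core contains the core. It also contains the strict core for any additive utilities that are positive and strictly decreasing along the lists. Our lower bounds for arbitrary rules are proved for the sd-core, so they cover those preferences too.

**Definition 2.** A *rule* $R$ for a market assigns an exchange $R(c)$ to every capacity vector $c$. It is *core-selecting* if $R(c)$ is always in the core. Its *sensitivity* is
$$L(R)=\sup_{c\ne c'}\frac{\|R(c)-R(c')\|_\infty}{\|c-c'\|_1}.$$

We also consider *agent capacities* $q\in\mathbb R^V_{\ge0}$, as in [2]. Arcs are then unbounded, and the total $f(v)=\sum_u f(v,u)$ must be at most $q(v)$. The definitions are the same, with the totals $f(v)$ counted among the coordinates of $f$.

As in [5], agent capacities become arc capacities by *splitting*. Replace each $v$ by an arc $(v^+,v^-)$ of capacity $q(v)$, and each $(v,u)$ by an arc $(v^-,u^+)$ whose capacity exceeds all agent capacities. The bundle of $v^+$ is $f(v)$, the last prefix sum of the bundle of $v$. Thus an sd-blocking group still sd-blocks after splitting, and our lower bounds for the sd-core transfer to arc capacities with twice as many agents.

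## 3 Pareto Optimality

Order the arcs so that the arcs leaving each agent appear in the order of her list. The *serial rule* returns the exchange that is lexicographically largest in this order.

**Theorem 3.** *With arc or agent capacities, the serial rule is Pareto optimal and has sensitivity at most $1$.*

**Proof.** Suppose that $h$ dominates the serial outcome $f$. The first arc on which they differ is also the first difference in the bundle of its tail. So $h$ is larger on that arc, a contradiction.

For the sensitivity it suffices to treat arc capacities, since after splitting we may place the arcs $(v^+,v^-)$ last. It also suffices to change one capacity at a time. Let $c'$ arise from $c$ by adding $\delta>0$ on an arc $a$, and let $f,f'$ be the outcomes. Write $f'-f=\sum_i\lambda_i\gamma_i$, where $\lambda_i>0$ and each $\gamma_i\in\{0,\pm1\}^A$ is a signed cycle whose signs agree with those of $f'-f$.

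For small $\varepsilon>0$, both $f'-\varepsilon\gamma_i$ and $f+\varepsilon\gamma_i$ lie coordinatewise between $f$ and $f'$. The first is feasible for $c'$, so $\gamma_i$ is lexicographically positive. The second is therefore infeasible for $c$, which forces $\gamma_i(a)=1$ and $f(a)=c(a)$. Hence $\|f'-f\|_\infty\le\sum_i\lambda_i=f'(a)-f(a)\le\delta$. ∎

## 4 Top Trading Cycles

We state the mechanism of [5] one step at a time. The *pointer* of an agent is her most preferred remaining outgoing arc.

> **Algorithm 1 (TTC).** Set $r=c$ and $f=0$. While an agent remains, perform one of the following steps.
>
> - *Trade.* Choose a cycle $C$ of pointers and an arc $e\in C$ minimising $r$. Put $x=r(e)$. Add $x$ to $f$ and subtract $x$ from $r$ on every arc of $C$. Delete $e$.
> - *Removal.* Choose an agent with no outgoing arc, and delete her and her incoming arcs.
>
> Return $f$.

One of the two steps is always available. With agent capacities we run the algorithm on the split market. Every trade then deletes an arc $(v^+,v^-)$, and we say that it *exhausts* $v$.

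The next lemma adapts standard arguments; compare [11] for its first claim and [6, 12] for its second.

**Lemma 4.** *The output of Algorithm 1 is independent of the choices made and lies in the core.*

**Proof.** Consider three elementary moves:

- send the minimum residual around a pointer cycle whose residuals are all positive;
- delete an arc of residual zero;
- delete an arc whose head has no outgoing arc.

Every sequence of moves is finite. Distinct pointer cycles are disjoint, and a deletable arc lies on no pointer cycle with positive residuals. So two available moves either have the same effect, or remain available after each other and commute. By Newman's lemma [10] (a terminating, locally confluent system has unique terminal states), all maximal sequences produce the same $f$. Every run of Algorithm 1, or of the algorithm in [5], is such a sequence.

Now suppose that $S$ blocks the output $f$ through $h$. We show that a block survives the first step of the run. By induction it survives until the market is empty, which is absurd.

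A removal deletes only arcs on which both $f$ and $h$ vanish. So consider a trade of amount $x$ on $C$. If $x=0$ or $C$ avoids $S$, then $h$ still blocks in the reduced market. Otherwise, each $v\in S$ on $C$ receives at least $x$ on her pointer in $f$, and hence also in $h$. Her successor on $C$ is therefore in $S$. It follows that $C$ lies inside $S$ and $h\ge x$ on $C$. Subtracting the trade from both $f$ and $h$ preserves all comparisons.

With agent capacities, only the bundles of the copies $v^-$ are compared. The argument still applies, since $h(v^-,u^+)\ge x$ implies $h(u^+,u^-)\ge x$. ∎

A *schedule* $\sigma$ is a complete sequence of trades and removals in which a trade may delete *any* arc $e$ of its pointer cycle. We can execute $\sigma$ from any vector $z\in\mathbb R^A$ in place of $c$, each trade sending the possibly negative amount $r(e)$. The output is a linear function $T_\sigma z$.

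**Lemma 5.** *The sensitivity of TTC is the largest absolute value of an entry of a matrix $T_\sigma$. With agent capacities the same holds, taking only the schedules whose trades delete arcs $(v^+,v^-)$, and only the columns of those arcs.*

**Proof.** The vectors $c\ge0$ for which $\sigma$ is a run of Algorithm 1 form a polyhedral cone. By Lemma 4, TTC equals $T_\sigma$ on this cone. Finitely many such cones cover all capacity vectors. Cutting the segment from $c$ to $c'$ into pieces that lie in single cones gives the upper bound.

For equality, we show that every cone has an interior point. Let $c(a)$ be the number of trades of $\sigma$ through $a$, plus $1$ if $a$ is deleted by a removal. Then $c\ge1$. At each trade, the arc to be deleted has residual $1$ and the other arcs of the cycle have residual at least $2$. So $\sigma$ is a run for all vectors near $c$. With agent capacities, use these values on the arcs $(v^+,v^-)$ only. ∎

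### 4.1 Arc capacities

**Theorem 6.** *With arc capacities, $L(\mathrm{TTC})\le 2^{n-2}+1$ in every market with $n\ge2$ agents. For every $n\ge13$, there is a market with lists of length at most five in which $L(\mathrm{TTC})\ge 2^n/(256n^2)$.*

**Proof.** *Upper bound.* Execute a schedule from the unit vector $z$ of an arc $a$. All trades send zero until $a$ becomes a pointer, so we may assume that it does. From then on $r$ is supported on pointers, because a pointer remains one until it is deleted.

Let $b(v)$ be the sum of $r$ over the remaining arcs leaving $v$, minus its sum over those entering $v$. Put $\beta=\frac12\sum_v|b(v)|$. Initially $\beta=1$. Since $b$ sums to zero, $|b(X)|\le\beta$ for every set $X$ of agents. A trade does not change $b$.

Consider the removal of $w$. For each $u$ pointing at $w$, let $X_u$ consist of $u$ and all agents whose pointer path reaches $u$. The only pointer with exactly one end in $X_u$ is $(u,w)$. Therefore
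$$r(u,w)=b(X_u),\qquad b_{\rm new}(u)=b(u)-b(X_u).\tag{1}$$
The other remaining agents keep their values. The sets $X_u$ are disjoint, so $\beta$ at most doubles.

The output on an arc $e$ is $z(e)-r(e)$, evaluated when $e$ is deleted. If a trade deletes $e$, then $r(e)=0$. If a removal deletes it, at most $n-2$ removals came earlier, and (1) gives $|r(e)|\le2^{n-2}$. Lemma 5 yields the bound.

*Lower bound.* Put $k=\lceil\log_2n\rceil+2$ and $m=n-2k\ge1$. The agents $v_1,\dots,v_n$ have the lists
$$P(v_i):\ v_{i-2k},\ v_{i-1},\ v_{i-k},\ v_{i+k+1},\ v_{i+1}.$$
Entries with an index outside $[1,n]$ are omitted. We also omit $v_{i-1}$ when $i\le k$, and $v_{i+k+1}$ when $i\le k-2$.

The schedule begins with rounds $j=1,\dots,m$. At the start of round $j$, the agents $v_j,\dots,v_n$ remain, every arc that follows a pointer in a list is still present, and $v_i$ points at
$$\begin{cases}
v_{i+1}&\text{if } j\le i\le j+k-3,\\
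v_{i+k+1}&\text{if } i\in\{j+k-2,\ j+k-1\},\\
v_{i-1}&\text{if } j+k\le i\le j+2k-1,\\
v_{i-2k}&\text{if } i\ge j+2k.
\end{cases}$$
This holds for $j=1$. Round $j$ has four steps.

1. Trade on $(v_j,\dots,v_{j+k-2},\,v_{j+2k-1},v_{j+2k-2},\dots,v_{j+k-1},\,v_{j+2k},v_j)$ and delete the pointer of $v_{j+k}$. She now points at $v_j$.
2. Trade on $(v_j,\dots,v_{j+k-2},\,v_{j+2k-1},v_{j+2k-2},\dots,v_{j+k},\,v_j)$ and delete the pointer of $v_{j+k-2}$. She now points at $v_{j+k-1}$.
3. Trade on $(v_j,\dots,v_{j+k-1},v_{j+2k},v_j)$ and delete the pointer of $v_j$, which is her last arc.
4. Remove $v_j$. Exactly $v_{j+k}$ and $v_{j+2k}$ point at her. If $j<m$, they now point at $v_{j+2k+1}$ and $v_{j+2k-1}$, as round $j+1$ requires.

After round $m$, complete the schedule arbitrarily.

Execute this schedule from the unit vector of $(v_{k-1},v_{2k})$, and let $\beta_j$ be the value of $\beta$ at the start of round $j$. We claim that $b$ is then nonnegative on $v_j,\dots,v_{j+k-1}$, nonpositive on $v_{j+k},\dots,v_{j+2k-1}$, and zero elsewhere. This is true for $j=1$. In step 4, apart from agents of index above $j+2k$, on which $b$ vanishes,
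$$X_{v_{j+k}}=\{v_{j+k},\dots,v_{j+2k-1}\},\qquad X_{v_{j+2k}}=\{v_{j+1},\dots,v_{j+k-1},v_{j+2k}\}.$$
By (1), the new values are
$$b_{\rm new}(v_{j+k})=\beta_j-|b(v_{j+k})|\ge0,\qquad b_{\rm new}(v_{j+2k})=-(\beta_j-b(v_j))\le0.$$
This proves the claim. It also gives $\beta_{j+1}=2\beta_j-\mu_j$, where $\mu_j=b(v_j)+|b(v_{j+k})|$ is evaluated at the start of round $j$.

The initial values give $\mu_j=0$ for $j\le k-2$ and $\mu_{k-1}=\mu_k=1$. For $j>k$, both terms of $\mu_j$ were last set in round $j-k$, so $\mu_j=\beta_{j-k+1}\le2^{j-k}$. In every case $\mu_j\le2^{j-k+1}$, and hence
$$\frac{\beta_{j+1}}{2^{j}}\ge\frac{\beta_j}{2^{j-1}}-2^{1-k}.$$
Since $n2^{1-k}\le\frac12$, we obtain $\beta_m\ge2^{m-2}$. By (1), the arc $(v_{m+k},v_m)$ is deleted with residual $-\beta_m$, so its output is $\beta_m$. Finally, $2^k<8n$ gives $2^{m-2}\ge2^n/(256n^2)$, and Lemma 5 applies. ∎

### 4.2 Agent capacities

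Let $F_0=0$, $F_1=1$ and $F_{t+1}=F_t+F_{t-1}$.

**Theorem 7.** *With agent capacities, the largest sensitivity of TTC over markets with $n\ge2$ agents is exactly $F_{n-1}$.*

**Proof.** Each trade exhausts a new agent and involves another agent who is not yet exhausted. So a schedule has at most $n-1$ trades. Execute it from the unit vector of an agent $v$. Trades send zero until one exhausts $v$, and that one sends $1$. Each later trade sends minus the sum of the earlier amounts through the agent it exhausts.

Let $\pi$ and $-\nu$ be the sums of the positive and of the negative amounts so far. A later trade either adds at most $\nu$ to $\pi$, or adds at most $\pi$ to $\nu$. By induction, after $t$ trades counted from the one exhausting $v$, we have $\max(\pi,\nu)\le F_t$ and $\min(\pi,\nu)\le F_{t-1}$. Every coordinate of the output is a sum of some of the amounts, so its absolute value is at most $F_{n-1}$.

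For equality, let $\ell_j$ be the one of $v_{n-1},v_n$ whose index has parity opposite to $j$. Take the lists
$$P(v_j):\ v_{j-2},\ v_{j-1},\ \ell_j,$$
omitting nonexistent and repeated entries. For $t<n$, once $v_1^+,\dots,v_{t-1}^+$ have been removed, the pointers contain the cycle $(v_t,\ell_t,\dots,v_{t+3},v_{t+1},v_t)$. Let trade $t$ use this cycle and exhaust $v_t$, and then remove $v_t^+$.

Start from the unit vector of $v_1$. Let $x_t$ be the amount of trade $t$, and let $y_t=x_{t-1}+x_{t-3}+\cdots$ be the amount sent earlier through $v_t$. Then $x_1=1$ and $x_t=-y_t$ for $2\le t<n$. Thus $y_1=0$, $y_2=1$ and $y_{t+2}=y_t-y_{t+1}$. The total through $v_n$ is $y_n=(-1)^nF_{n-1}$, and Lemma 5 completes the proof. ∎

## 5 Amplification

The core may contain exchanges other than the TTC outcome, so another selection might conceivably behave much better. The next theorem shows that no selection avoids exponential growth.

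**Theorem 8.** *For every $N\ge1$, there is a market with $5N+1$ agents, and there are two integer vectors of agent capacities that differ by one unit at one agent, such that:*

1. *in each of the two instances, the sd-core is a single exchange, which is integral;*
2. *one agent receives $2^N$ units in one of these exchanges and nothing in the other.*

*The graph is planar, and all lists have length at most three and follow one common ranking of the agents.*

The proof needs two lemmas. Throughout this section and the next, capacities are on agents.

Call a set $U$ of agents *closed* in an exchange $g$ if $g$ vanishes on every arc with exactly one end in $U$. For $v\notin U$, her *greedy bundle outside $U$* is obtained by going down $P(v)$, skipping $U$, and taking $q(u)$ from each $u$ until her total reaches $q(v)$ or her list ends. The last amount may be partial. The first lemma extends the uniqueness argument of Roth and Postlewaite [12].

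**Lemma 9.** *Let $g$ be in the sd-core, let $U$ be closed in $g$, and let $K$ be disjoint from $U$. Suppose that an exchange $h$ inside $K$ gives each member of $K$ her greedy bundle outside $U$. Then $g$ gives them the same bundles, and $U\cup K$ is closed in $g$.*

**Proof.** In $g$, an agent $v\in K$ receives nothing from $U$, at most $q(u)$ from each $u$, and at most $q(v)$ in total. So $h\succeq_v g$. Since $K$ does not sd-block $g$, the bundles coincide. In particular, $g$ vanishes on the arcs leaving $K$, and by conservation also on those entering $K$. ∎

We build markets from *blocks*, each with an *input* agent $p$ and an *output* agent $d$. In a *chain* $B_1,\dots,B_N$, the output of $B_i$, called $p_i$, is also the input of $B_{i+1}$. The blocks are otherwise disjoint, and $p_0$ is the input of $B_1$. Each $p_i$ lists her entries from $B_i$ before those from $B_{i+1}$.

The shared agents are cut vertices, so an exchange $g$ restricts to a circulation on each block. Put $x_0=q(p_0)$, and let $x_i$ be $q(p_i)$ minus the amount that $p_i$ receives in $B_i$. We call $x_{i-1}$ the *input value* and $x_i$ the *output value* of $B_i$. The latter is *full* if it equals $q(p_i)$.

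Suppose that $g$ is in the sd-core. Then its restriction to $B_{i+1},\dots,B_N$ is in the sd-core of that shorter chain, with $q(p_i)$ replaced by $x_i$. Indeed, an sd-blocking group that avoids $p_i$ would also sd-block $g$. One that contains $p_i$ would do so after adding all agents of $B_1,\dots,B_i$, with the flow of $g$ on those blocks. Hence, when analysing a block, we may assume that it comes first and that $q(p)$ is its input value.

An *amplifier* is the block
$$\begin{aligned}
&P(p):\ s_1 &\qquad &P(t_1):\ s_1,\ d\\
&P(s_1):\ s_2,\ p,\ t_1 & &P(t_2):\ s_2,\ d\\
&P(s_2):\ p,\ t_2 & &P(d):\ t_1,\ t_2
\end{aligned}$$
with capacities satisfying
$$q(s_2)\le q(s_1),\quad q(t_1)\le q(s_1),\quad q(t_2)\le q(s_2),\quad q(d)\le q(t_1)+q(t_2).\tag{2}$$

**Lemma 10.** *In an sd-core exchange $g$ of a chain, an amplifier with input value $0$ has full output value. An amplifier with input value at least $q(s_1)$ has output value $0$.*

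**Proof.** If $q(p)=0$, then $\{p\}$ is closed. Apply Lemma 9 to $\{s_2,t_2\}$, with $q(t_2)$ units on their 2-cycle. Then apply it to $\{s_1,t_1\}$, with $q(t_1)$ units on theirs. The set $\{p,s_1,s_2,t_1,t_2\}$ is therefore closed, and $d$ receives nothing in this block.

Now let $q(p)\ge q(s_1)$. Send $q(s_2)$ around $(p,s_1,s_2,p)$ and $q(s_1)-q(s_2)$ around $(p,s_1,p)$. This gives all three agents their greedy bundles outside $\emptyset$, so $\{p,s_1,s_2\}$ is closed. Each $t_i$ then trades only with $d$, say $g(t_i,d)=g(d,t_i)=y_i$.

If $y_1+y_2<q(d)$, then (2) lets us choose $y_i'\in[y_i,q(t_i)]$ with $y_1'+y_2'=q(d)$. The two 2-cycles with these amounts fill the capacity of $d$ from her first two entries, so $\{t_1,t_2,d\}$ sd-blocks $g$. Hence $y_1+y_2=q(d)$. ∎

**Proof of Theorem 8.** Take a chain of $N$ amplifiers. In $B_i$, give $s_1,s_2,t_1,t_2$ capacity $2^{i-1}$ and give the output capacity $2^i$. The two instances have $q(p_0)=0$ and $q(p_0)=1$.

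By Lemma 10, in any sd-core exchange, $x_{i-1}=0$ implies $x_i=2^i$, and $x_{i-1}=2^{i-1}$ implies $x_i=0$. So $x_N$ is $0$ in one instance and $2^N$ in the other. The agent $p_N$ receives $2^N-x_N$, which proves the second claim.

Here $q(d)=q(t_1)+q(t_2)$, so the proof of Lemma 10 determines every flow, and all are integers. The sd-core is nonempty by Lemma 4. This proves the first claim.

The underlying graph of a block is a hexagon with one chord, so the chain is planar. For the common ranking, take the blocks in order, list $s_2,p,s_1,t_1,t_2$ for each, and put $p_N$ last. ∎

**Example 1.** Let $N=1$. If $q(p)=1$, the core exchange sends one unit around each of $(p,s_1,s_2,p)$, $(d,t_1,d)$ and $(d,t_2,d)$. If $q(p)=0$, it sends one unit around each of $(s_1,t_1,s_1)$ and $(s_2,t_2,s_2)$. Losing one cycle releases two agents, and each takes a partner away from $d$. With twenty blocks and 101 agents, one unit decides whether the last agent receives over a million units or none. ∎

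Splitting, adding isolated agents, and applying Lemma 4 and Theorems 6 and 7 gives the answer to our question.

**Corollary 11.** *For $n\ge12$, let $\Lambda(n)$ be the maximum, over markets with $n$ agents, of the infimum of $L(R)$ over core-selecting rules $R$. Then*
$$2^{\lfloor (n-2)/10\rfloor}\le\Lambda(n)\le2^{n-2}+1\quad\text{with arc capacities,}$$
$$2^{\lfloor (n-1)/5\rfloor}\le\Lambda(n)\le F_{n-1}\quad\text{with agent capacities.}$$

## 6 Oscillation

Theorem 8 uses exponentially large capacities and exact equalities between them. For divisible goods, both features can be removed. We restrict attention to continuous rules, since any other rule has infinite sensitivity.

**Theorem 12.** *For every $N\ge1$, there is a market with $14N+1$ agents, including $p_0$ and $p^*$, with the following property. Each agent other than $p_0$ has a nominal capacity between $20$ and $63$. Fix their actual capacities anywhere within $1$ of the nominal ones, and let $q(p_0)=\theta\in[0,62]$.*

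*If $g_\theta$ lies in the sd-core and depends continuously on $\theta$, then there are $\theta_0<\theta_1<\dots<\theta_{2^N}$ such that, in $g_{\theta_j}$, the agent $p^*$ receives her full capacity for even $j$ and nothing for odd $j$.*

The proof uses one more block. A *fold* has the lists
$$P(p):\ s_1,s_2\qquad P(s_1):\ p,d\qquad P(s_2):\ p,t\qquad P(t):\ s_2,d\qquad P(d):\ s_1,t$$
and capacities satisfying
$$q(d)\le q(s_1),\qquad q(d)\le q(t)\le q(s_2).\tag{3}$$

**Lemma 13.** *In an sd-core exchange of a chain, a fold with input value $0$, or with input value at least $q(s_1)+q(s_2)$, has output value $0$. A fold with input value $q(s_1)$ has full output value.*

**Proof.** In each case we apply Lemma 9 to successive groups. By (3), the exchanges named below give the members their greedy bundles.

If $q(p)=0$, start from the closed set $\{p\}$ and take $\{s_1,d\}$, with $q(d)$ units on their 2-cycle. This fills $d$.

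If $q(p)=q(s_1)$, take $\{p,s_1\}$ with $q(s_1)$ units, and then $\{s_2,t\}$ with $q(t)$ units. These four agents form a closed set, so $d$ receives nothing in the block.

If $q(p)\ge q(s_1)+q(s_2)$, take $\{p,s_1,s_2\}$, with $q(s_i)$ units on $(p,s_i,p)$ for $i=1,2$. Then take $\{t,d\}$ with $q(d)$ units. This fills $d$. ∎

**Proof of Theorem 12.** A *stage* consists of the following three blocks, in order, with the nominal capacities shown.

| Block | Inner agents | Output |
|---|---|---|
| Fold | $(s_1,s_2,t)=(30,30,28)$ | $26$ |
| Amplifier | $(s_1,s_2,t_1,t_2)=(24,22,22,20)$ | $38$ |
| Amplifier | $(s_1,s_2,t_1,t_2)=(36,34,34,32)$ | $63$ |

Chain $N$ stages and let $p^*$ be the last output. Under perturbations of at most $1$, conditions (2) and (3) hold, and the input of each amplifier has capacity at least its $q(s_1)$. Moreover, each fold has $q(s_1)+q(s_2)\le62$, and the output of each stage has capacity at least $62$.

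By Lemmas 10 and 13, a stage has output value $0$ if its input value is $0$ or at least $62$. Its output value is full if its input value equals the capacity $q(s_1)$ of its fold.

Let $\xi_0(\theta)=\theta$, and let $\xi_i(\theta)$ be the output value of stage $i$ in $g_\theta$. These functions are continuous. We claim that there are $2^i+1$ increasing points at which $\xi_i$ is alternately $0$ and full, starting with $0$. For $i=0$, read "full" as $62$ and take the two endpoints.

Given such points for $i$, the function $\xi_{i+1}$ vanishes at all of them. Between two consecutive ones, the intermediate value theorem gives a point at which $\xi_i$ equals $q(s_1)$ of the next fold. There $\xi_{i+1}$ is full. This proves the claim, and the theorem follows because $p^*$ receives $q(p^*)-\xi_N(\theta)$. ∎

In particular, the amount that $p^*$ receives has total variation at least $62\cdot2^N$ on $[0,62]$. For a core-selecting rule of finite sensitivity, its derivative in $\theta$ therefore has *average* absolute value at least $2^N$, for every permitted choice of the other capacities. By splitting, the same conclusions hold with arc capacities and $28N+2$ agents.

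## 7 Implications and further work

Pareto optimality and the strict core make very different demands on the accuracy of the data. After scaling Theorem 8 so that all capacities lie in $[0,1]$, an error of $2^{-N}$ in one of them changes the only core exchange by $1$. So linearly many bits of precision in the capacities are necessary to determine a core exchange to a small constant error. By Theorem 6, linearly many also suffice.

Theorem 8 and Corollary 11 hold for indivisible goods. TTC is integral on integer data, and the blocking exchanges in Section 5 can be chosen integral whenever $g$ is. Randomising over core exchanges does not help, since the two cores are single points. Nor does it help to rule out only small groups. In the instances of Theorem 8, the input of each block is either untouched or used up by the preceding block, so the argument uses only groups of at most three agents (six after splitting).

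It does matter that a blocking group may contain indifferent members. With arc capacities, suppose that every member had to gain strictly. Each member would then have an unsaturated arc to another member, and these arcs would contain a cycle along which the exchange could be increased. No Pareto optimal exchange can be blocked in this way, so Theorem 3 gives a selection of sensitivity at most $1$ from this *weak* core. The argument does not extend to agent capacities, where the sensitivity needed for the weak core remains open.

We have determined the base of the exponential growth for TTC, but not for the best core-selecting rule. Corollary 11 places that base between $2^{1/10}$ and $2$ for arc capacities, and between $2^{1/5}$ and the golden ratio for agent capacities. We do not know whether some core-selecting rule has a smaller base than TTC.
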